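# An Approximation Scheme for Planar Vehicle Routing with One Mobile Depot, Fixed Capacity and Arbitrary Speed Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vehicle of capacity $q$ delivers identical items from one depot, which moves while the vehicle is away and is $\Delta\ge1$ times slower. For every fixed $q$, we give a deterministic polynomial-time approximation scheme for minimizing the completion time in the plane. The speed ratio $\Delta$ is part of the input and is unrestricted. Partial loads, load-dependent reloading times and waiting are allowed. The case $q=1$ includes the horsefly problem of coordinating a truck and a drone. Without reloading times, a randomized tour partitioning heuristic has expected ratio at most 10 in every metric, for all $q$ and $\Delta$. In contrast, with arbitrarily many depots that move together, approximation within $c\log n$ is NP-hard for some $c>0$, even on collinear instances.

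**Keywords:** vehicle routing, mobile depot, horsefly problem, worst-case analysis, approximation scheme

## 1 Introduction

In many logistics systems the source of supply moves. A truck drives on while its drone delivers a parcel, a ship advances while its helicopter is away, and a feeder is repositioned while a placement head works on a circuit board. Each trip then lasts as long as the slower of two simultaneous movements.

Seth, Klabjan and Ferreira [21] brought this maximum into the worst-case analysis of iterated tour partitioning (ITP), and regarded moving depots as the most distinctive feature of their model. With $n$ customers and a capacity $q$ dividing $n$, their bound is $(n-\Delta)/q+\Delta$. Here $\Delta$ limits the cost of depot motion relative to vehicle motion. This leaves open how much must be lost because the depot moves.

We answer this question for one depot and one commodity in the plane. The two extremes are classical. At $\Delta=1$, without reloading times, the problem is the traveling salesman problem (TSP). At $\Delta=\infty$, it is capacitated routing from a stationary depot. Both have approximation schemes when $q$ is fixed, obtained by different methods. Between the extremes, the depot's route is unknown and must be synchronized with trips of widely different lengths.

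### 1.1 Contributions and Outline

The main result is Theorem C.2. For fixed $q$ and $\varepsilon>0$, the planar one-depot problem has a deterministic polynomial-time $(1+\varepsilon)$-approximation. Neither the ratio nor the exponent of the running time depends on $\Delta$. The norm may be Euclidean, rectilinear or Chebyshev.

The proof overcomes two obstacles.

- **Trips that cross a dissection cannot be patched like a TSP tour.** We force the depot through a sparse sample of customers. This costs little and gives every customer a known fallback price, so a small random fraction of the trips can be abandoned.
- **A trip acts on two scales.** During a trip of duration $\lambda$, the vehicle covers distance up to $\lambda$, but the depot covers at most $\lambda/\Delta$. A dynamic program must carry about $\log\Delta$ classes of durations between these scales. Exact counts would need quasi-polynomially many states. We round cumulative durations instead, and only polynomially many rounded profiles exist.

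The same sampling gives an expected ratio of 10 for ITP in any metric, without reloading times (Theorem C.1). Theorem C.3 shows that, unless P = NP, neither result extends to arbitrarily many linked depots.

Section 2 states the problem. Section 3 analyzes the algorithms and their limits.

### 1.2 Literature Review

Haimovich and Rinnooy Kan [15] introduced ITP and gave a planar scheme for a stationary depot and fixed capacity. Larger capacities are treated in [1]. The planar TSP schemes are due to Arora [3] and Mitchell [18].

Carlsson and Song [5] analyze the horsefly problem asymptotically for distributed demand. Exact methods and heuristics for related carrier and drone models appear in [2], [13] and [20]. Krizanc et al. [17] give a 2-approximation for maximizing deliveries from a truck that follows a prescribed line. We also recall work on the horsefly problem by Mitchell, Telang and coauthors, which we have not been able to consult. To our recollection, it gives a logarithmic ratio for unrestricted speeds and stronger guarantees for bounded speed ratios. We know of no earlier approximation scheme for unrestricted $\Delta$, even when $q=1$.

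Replacing the maximum by a sum leads to rent-or-buy network design, for which Czumaj et al. [9] give a geometric quasi-polynomial scheme. That replacement can lose a factor of two.

Several of our tools are borrowed.

- Sampling comes from Gupta, Kumar and Roughgarden [14]. Its analysis along an optimal route follows [11].
- Dissections and portals come from [3]. Separate treatment of badly cut objects follows [8], and discarding bands of scales is in the spirit of [1].
- Packing divisible sizes is classical [7], and our rounding is related to linear grouping [12].
- Connectivity is handled by a theorem of Bodlaender et al. [4], which was used for geometric tours in [16].

## 2 Problem Statement

### 2.1 Trips and Schedules

We are given a set $X$ of $n$ unit-demand customers, a home point $o$, a capacity $q$, a speed ratio $\Delta\ge1$, and reloading times $0=r^0\le r^1\le\dots\le r^q$. Customers may share a location.

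In a *trip* $(p;x_1,\dots,x_h;p')$, with $0\le h\le q$, the vehicle leaves the depot at $p$, serves the listed customers and meets the depot at $p'$. Its *travel time* is

$$\tau=\max\{\,d(p,x_1)+d(x_1,x_2)+\dots+d(x_h,p'),\ \ \Delta\, d(p,p')\,\}.$$

An empty trip has travel time $\Delta\, d(p,p')$. The cost of a trip is $r^h+\tau$.

A *schedule* $R$ is a sequence of trips, each starting where its predecessor ends. It starts and ends at $o$ and serves every customer once. We minimize its total cost $C(R)$. This is a one-depot geometric counterpart of the partial-load model with waiting cost in [21].

### 2.2 Variants of the Problem

**The metric case.** All points belong to a given finite metric space.

**The planar case.** The data are rational, and meeting points may be chosen anywhere in $\mathbb R^2$. We have $d(u,v)=|u-v|$, where $|\cdot|$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm.

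**The linked case.** Several depots in the plane, all stocking the same commodity, are translated by a common shift $p$. A trip runs from $a+p$ to $a'+p'$, where $a$ and $a'$ are initial depot positions. The second term of its travel time is $\Delta|p-p'|$. The shift is zero at the start and at the end.

## 3 Analysis of the Algorithms

Fix an optimal one-depot schedule $R^*$ and let $T\le C(R^*)$ be its total travel time. After merging consecutive empty trips, it has at most $2n+1$ trips. The vehicle travels distance at most $T$, and the depot at most $T/\Delta$.

For a customer $x$, let $e_x$ be the nearer endpoint of its trip, and put $\delta_x=d(x,e_x)$. Then $\delta_x$ is at most half the travel time of that trip. Since a trip serves at most $q$ customers,

$$\sum_x\delta_x\le qT/2,\qquad n\,r^1\le q\,C(R^*). \tag{1}$$

For $S\subseteq X$, write $\rho_x=d(x,S\cup\{o\})$.

### 3.1 The Metric Case

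The following heuristic is for zero reloading times.

#### Description of the Heuristic

1. Put each customer into $S$ independently with probability $1/(q\Delta)$.
2. Compute $3/2$-approximate tours $G$ of $X\cup\{o\}$ and $G_S$ of $S\cup\{o\}$ [6].
3. Number the customers along $G$ from $o$. For a residue $i$ modulo $q$, cut $G$ before each customer whose number is congruent to $i$.
4. Serve the customers before the first cut from $o$. Assign every other segment to the point of $S\cup\{o\}$ nearest its first customer.
5. Move the depot along $G_S$, stopping while the assigned segments are served. Return the best of the $q$ schedules as $R^H$.

#### 3.1.1 Approximation Ratio

The first estimate holds in both one-depot cases, with arbitrary reloading times.

**Theorem A.1** *Let $S$ contain each customer with probability $\pi$. Put $\gamma=1$ if these events are independent, and $\gamma=4$ if they are only 5-wise independent. Then*

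$$\mathbb E\sum_x\rho_x\le(1+\gamma)\frac{qT}{2}+\frac{\gamma T}{\pi\Delta}.$$

**Proof:** Consider the probability that $t$ given customers are all unsampled, possibly conditioned on one further customer being sampled. Under independence it is $f(t)=(1-\pi)^t$.

Under 5-wise independence it is at most $f(t)=\min\{1,4/(\pi t)^2\}$. Indeed, a sum of 4-wise independent indicators with mean $\mu\ge1$ has fourth central moment at most $\mu+3\mu^2\le4\mu^2$. In both cases, $\sum_{t\ge1}f(t)\le\gamma/\pi$.

Order the customers as the depot visits the points $e_x$. For an unsampled $x$, let $y$ be the next sampled customer. Then $\rho_x$ is at most $\delta_x+\delta_y$ plus the length of the depot's route from $e_x$ to $e_y$. If there is no such $y$, follow the route to $o$ instead.

A piece of the route is charged by the $t$-th customer before it only if all $t$ customers immediately before it are unsampled. It is therefore charged at most $\gamma/\pi$ times in expectation. Likewise, $\delta_y$ is charged by other customers at most $\pi\sum_tf(t)\le\gamma$ times. Now apply (1). $\square$

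**Theorem B.1** *With zero reloading times,*

$$C(R^H)\le\Delta\,\mathrm{len}(G_S)+2\,\mathrm{len}(G)+\frac2q\sum_x\rho_x.$$

**Proof:** A segment that begins after a cut at $x$ costs at most $2\rho_x$ plus twice its length. The initial segment costs at most twice its length measured from $o$. Each customer follows a cut for exactly one residue. Average over the residues. $\square$

**Theorem C.1** *In the metric case with zero reloading times, $\mathbb E\,C(R^H)\le10\,C(R^*)$ for all $q$ and $\Delta\ge1$.*

**Proof:** The optimal depot route, with detours, visits $S$ within length $T/\Delta+2\sum_{x\in S}\delta_x$. By (1), this has expectation at most $2T/\Delta$. Hence the first two terms in Theorem B.1 have expectation at most $3T$ each. By Theorem A.1, the third has expectation at most $4T$. $\square$

### 3.2 The Planar Case

Fix $q$, and let $\varepsilon\le1/4$ be a power of $1/2$. Let $D$ be the least power of two that is at least $8q/\varepsilon^2$, and put $k=D^2$ and $K=2^k$. The notation $O(\varepsilon)$ hides only absolute constants. Running time bounds treat $q$ and $\varepsilon$ as constants.

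#### 3.2.1 Network and Plans

**Normalization.** We may assume $\Delta\le n/\varepsilon$. Otherwise, solve the instance with $\Delta'=n/\varepsilon$, whose optimum is no larger. In a schedule for it with travel time $T'$, the depot stays within $T'/(2\Delta')$ of $o$. Moving all meeting points to $o$ adds at most $nT'/\Delta'=\varepsilon T'$ and makes the cost independent of $\Delta$.

Take $o$ as the origin and put $Z=2\sum_x|x|$. If $Z=0$, only the loads need to be chosen, which is elementary. Otherwise,

$$Z/n\le T\le Z.$$

The lower bound holds because the vehicle visits the farthest customer. The upper bound follows by keeping the loads of $R^*$ and leaving the depot at $o$.

Let $\lambda_0$ be the least power of two that is at least $\Delta DK/\varepsilon$. Scale coordinates and reloading times so that $n^2\lambda_0/\varepsilon\le Z\le4n^2\lambda_0/\varepsilon$. Then $Z=O(n^3)$ and

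$$n\Delta\le n\lambda_0\le\varepsilon T. \tag{2}$$

For a point $p$, let $\lfloor p\rfloor$ be the lattice point obtained by rounding both coordinates down.

**Anchors.** Let $\pi$ be the power of $1/2$ with $\varepsilon/(2q\Delta)<\pi\le\varepsilon/(q\Delta)$. Sample a set $S$ of customers 5-wise independently, each with probability $\pi$. Evaluating a random polynomial of degree at most four, over the smallest binary field with at least $\max\{n,1/\pi\}$ elements, gives a sample space of polynomial size.

The *anchors* are $o$ and the points $\lfloor x\rfloor$ for $x\in S$. The *penalty* of a customer is $r^1$ plus twice its distance to the nearest anchor. By Theorem A.1, (1) and (2),

$$\mathbb E[\text{sum of all penalties}]=O(q/\varepsilon)\,C(R^*), \tag{3}$$

with an absolute implied constant.

**Dissection.** Independently of $S$, choose $b$ uniformly from $\{0,\dots,k-1\}$ and put $w_j=2^bK^j/\varepsilon$. Let $L$ be least with $w_{L-1}\ge8DZ$. Then $L=O(\log n)$.

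Choose $z$ uniformly from $\{0,\dots,w_{L-1}-1\}^2$. The root cell is the square of side $w_L$ with lower left corner $z-(w_L/2,w_L/2)$. It contains all points of $R^*$.

A cell of level $j\ge1$ has side $w_j$ and is divided into $K^2$ children of level $j-1$. Cells of level 0 are *leaves*. There are polynomially many cells. Cells are half-open and contain their lower left corners. We write $\hat A$ for the lower left corner of $A$.

A number $\lambda$ *fits level* $j$, where $1\le j<L$, if

$$Dw_{j-1}\le\lambda\le w_j/D.$$

A number fits at most one level. Suppose $\lambda$ fits level $j$, and consider a path with at most $q+1$ edges. Moving each of its points within the closure of a cell of level $j-1$ changes its length by at most

$$4(q+1)w_{j-1}\le\varepsilon^2\lambda. \tag{4}$$

**The portal network.** Let $m$ be the least power of two that is at least $L/\varepsilon$, and put $g_j=\max\{1,w_j/m\}$. The *portals* of a level-$j$ cell are its boundary points at multiples of $g_j$ from its corners. There are at most $4m$ of them, and they include the corners. A portal of a cell is also a portal of every child whose closure contains it.

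Each leaf has its own copy of every lattice point in its closure. Any two copies $u,v$ in one leaf are joined by a *link* of length $|u-v|$.

Two copies of a point in different leaves are identified when the point is a portal of the two children of their lowest common ancestor that contain these leaves. This is an equivalence relation because portals are nested. Its classes are the *vertices*.

A cell *touches* a vertex if one of its leaves holds a copy of it. Each portal of a cell corresponds to a single vertex touched by that cell. These are the only vertices that it shares with leaves outside it. A lattice point, when used as a vertex, means its copy in the half-open leaf containing it.

**Lemma 1** *(a) A lattice point in a cell $A$ of side $w$ is joined to $\hat A$ by links of total length at most $2w$.*

*(b) For fixed lattice points $u,v$ within distance $Z$ of $o$, the expected length of a shortest link path between them is at most $(1+12\varepsilon)|u-v|+4$.*

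**Proof:** One can walk along a side of any cell using links inside that cell. Indeed, consecutive leaves along the side meet at a common corner of two children of their lowest common ancestor.

For (a), go to the lower left corner of the leaf, then to that of its parent, and so on. After the first step, follow sides of sibling cells, moving only left or down.

For (b), translate the segment $uv$ by a fixed generic vector in $(0,1)^2$, so that it avoids lattice points. At each crossing between leaves, let $j$ be the level of the largest two cells separated there. Round the crossing to the nearest lattice point on the common side of the leaves. Walk along the side to the nearest level-$j$ portal, cross there, and walk back. This adds at most $g_j+1\le2g_j$.

The expected number of crossings of level-$j$ cell boundaries is at most $2|u-v|/w_j$. The expected addition is therefore at most

$$4|u-v|\sum_{j<L}\frac{g_j}{w_j}\le4|u-v|\Big(\frac2{w_0}+\frac Lm\Big)\le12\varepsilon|u-v|.$$

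Restoring the two endpoints adds at most 4. $\square$

**Durations and ledgers.** The *admissible durations* are the numbers $(1+i\varepsilon)2^e$, with integers $0\le i<1/\varepsilon$ and $\lambda_0\le2^e\le4Z$. Those with the same $i$ form a *family*. Within a family, smaller durations divide larger ones.

For a multiset $P$ of admissible durations, let $\|P\|$ be its sum. For admissible $t$, let $F_P(t)$ be the sum of the members of $P$ that belong to the family of $t$ and are at least $t$. Write $P\preceq M$ if $F_P(t)\le F_M(t)$ for all $t$. Multiset union is denoted by $+$.

A *ledger* is a multiset $M$ with the following property. Each family has a duration $u$ such that all values of $F_M$ on that family belong to $\{0,u,2u,\dots,(2L/\varepsilon)u\}$.

**Lemma 2** *(a) If $P\preceq M$, the members of $P$ can be packed, without splitting, into bins whose sizes are the members of $M$.*

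*(b) There are polynomially many ledgers.*

*(c) If $\|P\|\le2Z$, there are a ledger $M$ and a multiset $W$, with at most one duration from each family, such that*

$$P\preceq M\preceq P+W,\qquad\|W\|\le\varepsilon\|P\|/L.$$

**Proof:** Each family is treated separately.

(a) Pack the items in decreasing order. When an item of size $t$ is reached, every bin of size at least $t$ has free space divisible by $t$. Their total free space is at least $t$, since $F_P(t)\le F_M(t)$. So one of them has room.

(b) A family has $E=O(\log n)$ durations, so there are $E$ choices of $u$. Given $u$, the values $F_M/u$ form a monotone sequence of length $E$ in $\{0,\dots,2L/\varepsilon\}$. There are at most $2^{E+2L/\varepsilon}$ such sequences, and the number of families is constant.

(c) Let $s$ be the sum of the members of $P$ in the family. Let $u$ be the largest duration in the family with $u\le\varepsilon s/L$. If there is none, take its smallest duration. In both cases $s/u\le2L/\varepsilon$. Put

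$$F(t)=u\lceil F_P(t)/u\rceil.$$

For $t\ge u$, the value $F_P(t)$ is a multiple of $u$, so $F(t)=F_P(t)$. For $t<u$, the difference $F(t)-F(2t)$ is a nonnegative multiple of $u$, and hence of $t$. Thus $F=F_M$ for a multiset $M$ that satisfies the ledger condition.

If $u$ is the smallest duration, $M$ agrees with $P$ on this family. Otherwise put $u$ into $W$. Then $F_P\le F\le F_{P+W}$. $\square$

**Plans.** A *plan* selects a set of *skipped* customers and up to two copies of each link. In each cell $\Gamma$ of level $j$, with $1\le j<L$, it also selects the following.

- At most $n$ *jobs* $(\lambda;A,B_1,\dots,B_h,A')$. Here $1\le h\le q$, the cells listed are children of $\Gamma$, and $\lambda$ is admissible and fits level $j$. The path $\hat A,\hat B_1,\dots,\hat B_h,\hat A'$ must have length at most $\lambda$. A job is declared either *direct*, which requires $\Delta|\hat A-\hat A'|\le\lambda$, or *deferred to $A$*, which requires $A=A'$.
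- At most $n$ *slots* $(\lambda;A,A')$. Here $A$ and $A'$ are children of $\Gamma$, the duration $\lambda$ is admissible, $\lambda/\Delta$ fits level $j$, and $\Delta|\hat A-\hat A'|\le\lambda$. The slot durations form a multiset $V(\Gamma)$.
- A multiset $W(\Gamma)$ of *pauses*, with at most one duration from each family.
- A ledger $M(\Gamma)$.

For the leaves and the root, these selections are empty. Let $Q(\Gamma)$ be the multiset of durations of the jobs deferred to $\Gamma$.

A slot represents a movement of the depot during which the vehicle is free. A ledger records the free time that a cell passes on to larger scales.

The *route* of a plan is a multigraph. It has the selected links and an edge $\hat A\hat A'$, possibly a loop, for each slot and each direct job. Its vertices are the endpoints of these edges and the anchors. A plan must satisfy three conditions.

**(P1)** The route is connected and has even degrees. Every cell with a pause touches a vertex of the route.

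**(P2)** The unskipped customers can be matched bijectively to the entries $B_i$ of the jobs, with each customer lying in its matched cell.

**(P3)** For every cell $\Gamma$,

$$M(\Gamma)+Q(\Gamma)\ \preceq\ V(\Gamma)+W(\Gamma)+\sum_{A\text{ child of }\Gamma}M(A).$$

The cost of a plan is the sum of:

- $\Delta$ times the length of its links;
- the durations of its slots, pauses and direct jobs;
- $r^h$ for each job with $h$ customers;
- the penalties of its skipped customers.

#### Description of the Algorithm

1. Normalize the instance.
2. For each outcome of $(S,b,z)$, compute a cheapest plan.
3. Convert the cheapest of these plans into a schedule $R^H$.

#### 3.2.2 Approximation Ratio

We first show that cheap plans exist.

**Theorem A.2** *The expected cost of a cheapest plan is at most $(1+O(\varepsilon))\,C(R^*)$.*

**Proof:** For each nonempty trip of $R^*$, with travel time $\tau$, let $\lambda$ be the least admissible duration that is at least $(1+\varepsilon)\tau$. Then

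$$\tau\le(1-2\varepsilon^2)\lambda,\qquad\lambda\le(1+\varepsilon)^2\tau+\lambda_0. \tag{5}$$

By (2), these durations sum to at most $2T\le2Z$.

*Skipped customers.* Call such a trip, with endpoints $p$ and $p'$, *retained* if both of the following hold:

- $\lambda$ fits some level $j$, and all points of the trip lie in one level-$j$ cell;
- $\lambda/\Delta$ fits some level $j'$, and $p$ and $p'$ lie in one level-$j'$ cell.

Both $\lambda$ and $\lambda/\Delta$ lie between $Dw_0$ and $w_{L-1}/D$. Each fails to fit only if it is strictly within a factor $D$ of some $w_i$. Over the choice of $b$, this has probability at most $2\log_2D/k\le1/D$.

A set of diameter at most $w_i/D$, for $1\le i<L$, is separated by the level-$i$ cells with probability at most $4/D$ over $z$. Hence a trip fails to be retained with probability at most $10/D$.

Skip the customers of all trips that are not retained. This choice is independent of $S$. By (3), the expected penalty paid is $O(\varepsilon)C(R^*)$.

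*Jobs and slots.* For a retained trip, create a job of duration $\lambda$ in its level-$j$ cell, listing the children that contain its points. By (4) and (5), the path through their corners has length at most $\lambda$. This gives (P2).

We have $j'\le j$. Let $A_0$ and $A_0'$ be the cells of level $j'-1$ containing $p$ and $p'$. Since $\Delta w_{j'-1}\le\lambda/D$,

$$\Delta|\hat A_0-\hat A_0'|\le\tau+4\lambda/D\le\lambda.$$

If $j'=j$, make the job direct. Otherwise $p$ and $p'$ lie in the same child of the job's cell. Defer the job to that child, and create the slot $(\lambda;A_0,A_0')$ in the level-$j'$ cell.

*The route.* For a retained trip, join $\lfloor p\rfloor$ to $\hat A_0$ and $\lfloor p'\rfloor$ to $\hat A_0'$ by Lemma 1(a). These links cost at most $4\lambda/D$.

For every other trip, including empty trips, join $\lfloor p\rfloor$ to $\lfloor p'\rfloor$ by a shortest link path. Its cost is at most $\tau+4\Delta$ plus $\Delta$ times its excess over the straight distance. Excesses are nonnegative, so we may bound their sum over all trips, without conditioning on retention. By Lemma 1(b) and (2), their expected total cost is $O(\varepsilon)T$.

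The edges chosen so far form a closed walk through $o$. For each $x\in S$, add two copies of a shortest link path from $\lfloor e_x\rfloor$ to $\lfloor x\rfloor$. By Lemma 1(b), (1) and (2), their expected cost is

$$O\Big(\pi\Delta\sum_x(\delta_x+1)\Big)=O(\varepsilon)T.$$

Whenever a link has at least three copies, delete two. The route remains connected and even.

*Ledgers and pauses.* For a cell $\Gamma$ of level $i$, consider the deferred trips whose slot is in $\Gamma$ or a descendant. Let $P(\Gamma)$ contain the durations of those whose job has level at least $i+2$. Those whose job has level $i+1$ give exactly $Q(\Gamma)$. Therefore

$$P(\Gamma)+Q(\Gamma)=V(\Gamma)+\sum_{A\text{ child of }\Gamma}P(A).$$

Choose $M(\Gamma)$ and $W(\Gamma)$ by applying Lemma 2(c) to $P(\Gamma)$. The identity, together with $M(\Gamma)\preceq P(\Gamma)+W(\Gamma)$ and $P(A)\preceq M(A)$, gives (P3).

A cell with a pause has $P(\Gamma)\ne\emptyset$, so it touches an endpoint of a slot. This completes (P1). Each trip contributes to $P(\Gamma)$ for at most $L$ cells, so the pauses cost at most $2\varepsilon T$.

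Finally, each retained trip pays its duration once, through its direct job or its slot, and keeps its reloading time. Summing the costs and using (2) and (5) proves the claim. $\square$

**Theorem B.2** *A plan of cost $c$ can be converted in polynomial time into a schedule of cost at most $(1+\varepsilon^2)c$.*

**Proof:** Apply Lemma 2(a) to (P3) in every cell and compose the packings down the dissection. Each job deferred to $A$ is thereby placed, unsplit, in a slot or pause of $A$ or of a descendant. The durations placed in any slot or pause sum to at most its duration. Assign customers to jobs by (P2).

The depot follows an Euler tour of the route from $o$, as follows.

- A link becomes an empty trip.
- The edge of a direct job becomes a trip serving that job's customers. Their order is reversed if the edge is traversed backwards.
- The edge of a slot of duration $\lambda$ is divided into consecutive pieces. A job of duration $\lambda'$ placed in it receives a fraction $\lambda'/\lambda$ of the edge and becomes a trip between the ends of that piece. The remainder is an empty trip.
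- The jobs in a pause are served while the depot stands at a route vertex touched by the cell of that pause.
- Each skipped customer is served by a round trip from its nearest anchor, at a cost equal to its penalty.

During a job of duration $\lambda'$, the depot moves at most $\lambda'/\Delta$. If the job is deferred to $A$, both meeting points lie in the closure of $A$. So, for either kind of job, (4) bounds the vehicle's path by $(1+\varepsilon^2)\lambda'$. Summing over all trips proves the bound. $\square$

To compute a cheapest plan we use the following result.

**Representative partitions [4].** *Given a family $\mathcal A$ of weighted partitions of a set $U$, one can compute in time $|\mathcal A|\,2^{O(|U|)}$ a subfamily of at most $2^{|U|}$ partitions with the following property. For every partition $\sigma$ of $U$, the least weight of a member whose join with $\sigma$ is the single block $U$ is unchanged.*

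**Lemma 3** *For given $(S,b,z)$, a cheapest plan can be computed in polynomial time.*

**Proof:** The *terminals* of a cell $\Gamma$ are its portals, together with $o$ if $\Gamma$ touches it. A *partial plan* consists of the choices made in $\Gamma$ and its descendants. Its *state* records:

1. the set $U$ of terminals that are to be route vertices, and their degree parities so far;
2. the number $f(\Gamma)$ of unskipped customers in $\Gamma$ left for jobs of higher levels;
3. the multisets $M(\Gamma)$ and $Q(\Gamma)$.

We require even degrees at nonterminal vertices, and that every component of the partial route meets $U$. Every complete plan has these properties, since its route is connected and contains $o$. In particular, $\Gamma$ touches a route vertex exactly when $U\ne\emptyset$.

The first item has at most $3^{4m+1}$ values, and $m=O(\log n)$. Only constantly many admissible durations fit one level, so $Q(\Gamma)$ has polynomially many values. With Lemma 2(b), the number of states is polynomial.

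For each state we store partial plans, together with their costs and the partitions of $U$ given by their components.

A leaf has constantly many choices of links. For each value of $f$, we skip its customers of smallest penalty.

At any other cell, enumerate a stored partial plan for each of its $K^2$ children. Also enumerate the multiplicities of its constantly many types of jobs and slots, its pauses, and its new state. Keep the combinations that pass these checks:

- The sets $U$ agree on shared terminals and include the endpoints of the new edges.
- The degree, component and pause requirements hold.
- For each child $A$, the durations of the jobs deferred to $A$ form $Q(A)$.
- Each child $B$ occurs at most $f(B)$ times as a customer entry, and the remainders sum to $f(\Gamma)$.
- Condition (P3) holds.

The counts enforce (P2), because the customers left over in a cell are interchangeable for all higher jobs. At the root we require $f=0$, even degrees, and one component containing $o$.

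After processing a cell, reduce the list for each state to representative partitions. To see that this is safe, fix a complete plan. Replacing its partial plan in $\Gamma$ by another with the same state preserves every condition except possibly connectivity. If $U=\emptyset$, both partial routes are empty. Otherwise, the rest of the plan induces a partition $\sigma$ of $U$. The new route is connected exactly when the replacement's partition joins with $\sigma$ to a single block. A replacement of no greater cost therefore survives.

Every list has at most $2^{4m+1}$ entries, so the total work is polynomial. $\square$

For the Euclidean norm, distances are rounded up to multiples of $\varepsilon$ when plans are checked and priced. Nonzero distances between lattice points are at least 1. The slack in (5) and the $O(\varepsilon)$ term in Theorem A.2 therefore absorb this rounding, and Theorem B.2 is unaffected.

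**Theorem C.2** *For every fixed capacity $q$ and every fixed $\varepsilon>0$, the planar one-depot problem has a deterministic polynomial-time algorithm with*

$$C(R^H)\le(1+\varepsilon)\,C(R^*).$$

*The speed ratio $\Delta\ge1$ and the reloading times are part of the input. The norm may be $\ell_1$, $\ell_2$ or $\ell_\infty$.*

**Proof:** There are polynomially many outcomes of $(S,b,z)$. By Theorem A.2, one of them admits a plan of cost at most $(1+O(\varepsilon))C(R^*)$. Lemma 3 finds such a plan, and Theorem B.2 converts it into a schedule. Capping $\Delta$ loses one more factor $1+\varepsilon$. Rescaling $\varepsilon$ completes the proof. $\square$

### 3.3 Tightness of the Results

With $\Delta=1$ and zero reloading times, the depot can accompany the vehicle. The Euclidean problem is then the TSP, which is NP-hard [19]. So the $\varepsilon$ in Theorem C.2 cannot be removed unless P = NP. We next show that a restriction on the number of depots is also needed.

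**Theorem C.3** *For every fixed $q$, there is $c>0$ such that approximating the linked case within $c\log n$ is NP-hard. This holds with zero reloading times and with all customers and initial depot positions on a line. The number of depots and $\Delta$ are part of the input.*

**Proof:** Take a set cover instance with elements $1,\dots,N$, sets $E_1,\dots,E_J$, where $J\ge2$, and optimum $\kappa$. It is NP-hard to approximate $\kappa$ within a constant multiple of $\log N$, with $J$ polynomial in $N$ [10]. Put

$$H=2J^2,\qquad\Delta=2NH,\qquad Y=JNH.$$

For $0\le i<J$ and each element $e$, place $4qJY$ customers at the *site* $y_{i,e}=(2iN+e)H$ on the first axis. Place a depot at $y_{i,e}-j$ whenever $e\in E_j$. The home depot is at 0. The instance has polynomial size.

*Upper bound.* Visit the shifts $j$ of an optimal cover in increasing order, and then return to shift zero. This costs at most $2J\Delta=4Y$. At each of these shifts, the vehicle sweeps out and back at cost at most $4Y$. Every site that coincides with a depot is served at no further cost. The optimum is therefore at most $8\kappa Y$.

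*Lower bound.* We show that every schedule costs at least $\kappa Y/2$. Since $\kappa\le J$, we may assume that it costs less than $JY$. Its shifts then satisfy $|p|<J^2/2$.

Every site is served by some trip that starts within distance $1/4$ of it. Otherwise its at least $4JY$ trips would cost at least $JY$.

The home depot and the depots of other sites are initially at distance at least $H-J\ge J^2$ from $y_{i,e}$, so they never come this close. Hence this trip starts at a shift within $1/4$ of $(j,0)$, for some $j$ with $e\in E_j$. Label the trip $(i,j)$.

For each $i$, the labels used give a set cover. So there are at least $J\kappa$ distinct labels. Between the starts of two trips with different labels, either the vehicle moves at least $NH$ or the shift changes by at least $1/2$. Either takes time at least $NH$. The cost is therefore at least $(J\kappa-1)NH\ge\kappa Y/2$.

The routing optimum thus determines $\kappa$ within a factor of 16, which proves the theorem. $\square$

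## 4 Conclusions

For one depot, one commodity and fixed capacity, planar routing has a polynomial-time approximation scheme at every speed ratio. In general metrics without reloading times, tour partitioning has a constant expected ratio for all capacities and speed ratios. With arbitrarily many linked depots, a logarithmic loss is unavoidable unless P = NP.

The exponent in the running time of the scheme grows very quickly with $q$ and $1/\varepsilon$, so its value is theoretical. Our algorithms do not cover the customer groups or multiple commodities discussed in [21]. Natural next questions concern unbounded capacity, several vehicles sharing one mobile depot, and a fixed number of linked depots.
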